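# Optimal Decentralized Stochastic Nonconvex Optimization with Agent-Dependent Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers decentralized nonconvex optimization in which every agent has an $L$-smooth function, its own noise level and its own tail index. We determine the minimax sample complexity for every such noise profile, up to constants that depend only on the smallest tail index. The upper bound is attained over row-stochastic and undirected networks with near-optimal communication. The lower bound holds for all randomized algorithms. As a consequence, if a fraction $\mu$ of the agents has only $p$ moments, the familiar heavy-tailed term $\epsilon^{-\frac{3p-2}{p-1}}$ is multiplied by $\mu^{\frac{2p-1}{p-1}}$. The result also improves the best known bounds for bounded heterogeneous variance and for large networks with equal noise.

## 1 Introduction

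We consider $n$ agents on a strongly connected network who seek an $\epsilon$-stationary point of

$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .
$$

Each $f_i$ is $L$-smooth, and only agent $i$ can sample its gradient.

Wang, Liu and Luo [1] treat the case in which the noise of every agent has $p$-th moment at most $\sigma^p$, with $p\in(1,2]$. Write $q=p/(p-1)$, and let $\Delta$ bound the initial function value gap. For small $\epsilon$, their method uses $O((\sigma/\epsilon)^qL\Delta\epsilon^{-2})$ samples. They deduce optimality by giving all agents the same hard function and the same oracle.

Agents with different data need not have the same noise. This raises the question: *what do heavy tails cost when only some of the agents have them?*

We let agent $i$ have its own pair $(p_i,\sigma_i)$ and prove that the minimax sample complexity is

$$
\Theta\Big(n+B_{\rm one}+\big(\sqrt n+B_{\rm trk}\big)\frac{L\Delta}{\epsilon^2}\Big). \tag{1}
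$$

Here $B_{\rm one}$ is the cost of the noise in estimating one gradient, and $B_{\rm trk}$ is its cost per step in tracking the gradient along a path. Both are defined in Section 3. They have the same order when all agents have equal noise, but tracking can otherwise be much cheaper. Three cases illustrate (1).

- **A heavy-tailed minority.** If $m\le n/2$ agents have parameters $(p,\sigma)$ and the others have variance at most $\sigma'^2$, then $B_{\rm trk}=\Theta\big((m/n)^{q+1}(\sigma/\epsilon)^q+(\sigma'/\epsilon)^2\big)$.
- **A common tail index.** Then $B_{\rm trk}=(\sigma_\star/\epsilon)^q$ for an explicit Lorentz quasi-norm $\sigma_\star$ of the noise levels. For $p=2$, the best previous bound has the arithmetic mean $\bar\sigma$ in its place [2]. We always have $\sigma_\star=O(\bar\sigma)$, and the saving in samples can be a factor of $n$.
- **Equal noise.** In the setting of [1], the cost per step falls from $n+(\sigma/\epsilon)^q$ to the optimal $\sqrt n+(\sigma/\epsilon)^q$.

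**Table 1.** Overall sample complexity divided by $L\Delta\epsilon^{-2}$, without the one-time term $n+B_{\rm one}$. The term $n$ in the first row arises because each agent samples at every iteration.

| Methods | Samples | Noise |
|---|---|---|
| DNSGD-PD [1] | $O(n+(\max_i\sigma_i/\epsilon)^q)$ | $p_i=p$ |
| D-NSS [2] | $O(n+(\bar\sigma/\epsilon)^2)$ | $p_i=2$ |
| SPIDER, PAGE [5, 6]; lower bound [4] | $\Theta(\sqrt n)$ | $\sigma_i=0$ |
| Algorithm 1 (Theorems 1 and 3) | $O(\sqrt n+B_{\rm trk})$ | any $(p_i,\sigma_i)$ |
| Lower bound (Theorem 2) | $\Omega(\sqrt n+B_{\rm trk})$ | any $(p_i,\sigma_i)$ |

The saving comes from smoothness. A fraction $\mu$ of the agents contributes a $\mu L$-smooth term to $f$, so these agents need to be consulted only every $1/\mu$ steps. A general profile involves up to $\log n$ such time scales. The main work is to show that their errors can be made to add in squares, even with infinite variance, and that no algorithm does better.

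## 2 Related Work

The single-machine complexity under a $p$-th moment bound is known [8], and normalization attains it without clipping [9, 10]. Decentralized methods based on normalization appear in [11, 1]. Armacki, Cai and Sayed [3] obtain linear speedup with clipping. They allow different $\sigma_i$ with a common $p$, and their analysis uses the mean of the $\sigma_i^p$.

The closest work on unequal noise is by Chen, Wei and Luo [2]. For $p=2$, they choose batch sizes proportional to $\sigma_i$ and prove a matching lower bound in terms of $\bar\sigma$. Their class allows $nL$-smooth local functions. Our result shows that their rate is not optimal under the usual assumption, made in [1], that each local function is $L$-smooth.

With exact local gradients, the complexity is $\Theta(n+\sqrt nL\Delta\epsilon^{-2})$. The lower bound for individually smooth functions is due to Peng, Tang and Jia [4], who list noisy oracles as an open direction. With finite variance, SCAFFOLD [7] gives $n^{2/3}$ in place of $\sqrt n$. The variance-reduced method of [2] gives $\sqrt n$, but it requires mean-squared smoothness of the samples, which we do not assume.

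We use several existing ideas. Evaluating one summand less often than another is the principle of gradient sliding [14]. Nested and tree-structured gradient differences come from [15, 16, 17], and medians of independent estimates go back to [18]. Near-orthogonality of different scales is a standard device of harmonic analysis. The lower bound uses the chains, rotations and soft projection of [19], and Bernoulli oracles as in [20, 8].

## 3 Preliminaries

This section fixes the notation and defines the quantities in (1).

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. A *dyadic block* is a set of integers $[c2^k,(c+1)2^k)$ with integers $c,k\ge0$. Unless stated otherwise, $C$ and the constants in $O,\Omega,\Theta$ depend only on the number $p$ in Assumption 3.

### 3.2 Problem Setting

**Assumption 1.** The mixing matrix $A$ is nonnegative, row-stochastic and irreducible, with positive diagonal. One communication round multiplies the stacked local vectors by $A$.

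Let $\pi$ be its stationary distribution and $\Pi=\operatorname{diag}(\pi)$. As in [1, 12], set $\beta=\|\Pi^{1/2}(A-\mathbf 1\pi^\top)\Pi^{-1/2}\|$ and $\kappa=\max_i\pi_i/\min_i\pi_i$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 3.** A query to agent $i$ at $x$ returns $\nabla F_i(x;\xi)$ with fresh randomness $\xi$, where

$$
\mathbb E\nabla F_i(x;\xi)=\nabla f_i(x),\qquad \|\nabla F_i(x;\xi)-\nabla f_i(x)\|_{L^{p_i}}\le\sigma_i .
$$

Here $\sigma_i\ge0$ and $1<p\le p_i\le2$.

The agents know these parameters and share a source of randomness. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. The sample complexity is the number of queries, summed over all agents.

Put $q_i=p_i/(p_i-1)\in[2,q]$. Agent $i$ alone needs about $(\sigma_i/a)^{q_i}$ samples to reach accuracy $a$. Let $B_k(a)$ be the $k$-th largest of these $n$ numbers, and let $\mathcal K=\{1,2,4,\dots\}\cap[1,n]$. Define

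$$
B_{\rm trk}=\inf\Big\{\sum_{k\in\mathcal K}\frac{B_k(w_k\epsilon)}{w_k}\ :\ w_k>0,\ \ \sum_{k\in\mathcal K}\Big(\frac{kw_k}{n}\Big)^2\le1\Big\}. \tag{2}
$$

In words, the agents of rank about $k$ are measured every $w_k$ steps, to accuracy $w_k\epsilon$. Define $B_{\rm one}$ by

$$
\frac1n\sum_{i=1}^n\sigma_iB_{\rm one}^{-1/q_i}=\epsilon, \tag{3}
$$

with $B_{\rm one}=0$ if all $\sigma_i$ vanish. Dividing $\epsilon$ by $c\ge1$ multiplies each of $B_{\rm trk}$ and $B_{\rm one}$ by at most $c^q$.

## 4 The Algorithm and Main Results

The method takes $T$ normalized steps of length $\eta=\epsilon/L$, where $T$ is the power of two in $[L\Delta\epsilon^{-2},2L\Delta\epsilon^{-2})$. Each local gradient therefore changes by at most $\epsilon$ per step. We first assign a sampling period to every agent.

**Lemma 1.** There is a partition $S_0,S_1,\dots$ of the agents, with empty groups allowed, such that

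$$
\sum_j\alpha_j^2\le17,\qquad \sum_j2^{-j}b_j\le B_{\rm trk}+3 .
$$

Here $\mu_j=|S_j|/n$, $\alpha_j=2^j\mu_j$ and $b_j=\max\{1,\max_{i\in S_j}(\sigma_i/(2^j\epsilon))^{q_i}\}$.

Groups with $2^j>T$ are *frozen*. Each of their agents averages

$$
n_i=\max\big\{1,\lceil\sigma_iB_{\rm one}^{1/p_i}/(n\epsilon)\rceil\big\}
$$

samples at $x_0$. Let $v^{\rm fr}$ be the sum of these averages divided by $n$.

Every other nonempty group runs a tracker. Fix such a group and write $m=|S_j|$, $w=2^j$, $a=w\epsilon$ and $b=b_j$. Set $x_t=x_0$ for $t<0$. *Window* $s$ consists of the times $(s-2)w\le t<(s-1)w$. Let $g_t=\frac1m\sum_{i\in S_j}\nabla f_i(x_t)$, and let $\bar g_s$ be its average over window $s$. Once this window has ended, the tracker estimates $\bar g_s$ in two stages, for $0\le s\le T/w$.

**Stage 1: a tree of differences.** Let $h\ge0$ be the least integer with $2^h\ge\min\{\sqrt m,2T/w\}$. The level $\ell=\ell(s)$ is the largest $\ell\le h$ such that $2^\ell$ divides $s$. Set

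$$
N_\ell=\big\lceil2^{\ell/2}b+2^{(3\ell+h)/2}\big\rceil\quad(\ell<h),\qquad N_h=m\big\lceil2^{h/2}b/m\big\rceil .
$$

Draw $N_\ell$ independent pairs $(i,t)$, with $t$ uniform in window $s$. If $\ell<h$, the agent $i$ is independent of $t$ and uniform in $S_j$. If $\ell=h$, each agent is listed exactly $N_h/m$ times. For $r=1,2,3$, compute

$$
Y_s^r=\begin{cases}
\dfrac1{N_h}\displaystyle\sum_{(i,t)}\nabla F_i(x_t;\xi),&\ell=h,\\[3mm]
Y^r_{s-2^\ell}+\dfrac1{N_\ell}\displaystyle\sum_{(i,t)}\big(\nabla F_i(x_t;\xi)-\nabla F_i(x_{t-2^\ell w};\xi')\big),&\ell<h .
\end{cases} \tag{4}
$$

The three copies use the same pairs. Every query uses fresh oracle randomness.

**Stage 2: medians at all scales.** For three vectors, let $\operatorname{med}$ be the first member of their closest pair, with ties broken by index. For a dyadic block $I$, define

$$
M(I)=\operatorname{med}\Big(\frac1{|I|}\sum_{s\in I}Y_s^r\Big)_{r=1}^3 .
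$$

If $I$ has halves $I'$ and $I''$, put $\delta(I)=M(I)-\frac12(M(I')+M(I''))$. For $2^k\le s$, let $I_k^-(s)$ be the dyadic block of length $2^k$ just before the one containing $s$. The estimate is

$$
\hat Y_s=M(\{s\})+\sum_{k\ge1:\ 2^k\le s}\delta\big(I_k^-(s)\big). \tag{5}
$$

The median has finite variance but is biased. The terms $\delta(I)$ repay this bias after a delay, and they need no further samples.

> **Algorithm 1** (Multirate normalized SGD)
>
> 1. Form the groups of Lemma 1 and compute $v^{\rm fr}$.
> 2. For $t=0,\dots,T-1$:
>    - For each tracked group $j$, set $s=\lfloor t/2^j\rfloor+2$. Compute $\hat Y^j_{s-2}$ and $\hat Y^j_{s-1}$ by (4)–(5), unless already computed. Set $v_t^j=2\hat Y^j_{s-1}-\hat Y^j_{s-2}$.
>    - Set $v_t=v^{\rm fr}+\sum_j\mu_jv_t^j$ and $x_{t+1}=x_t-\eta v_t/\|v_t\|$, with $0/0=0$.
> 3. Output $\hat x$ uniformly from $x_0,\dots,x_{T-1}$.

The next lemma shows that the oracle noise left in (5) has finite variance and averages out over long intervals.

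**Lemma 2.** Let $\gamma=(p-1)/4$. Each tracker satisfies $\hat Y_s=\bar g_s+l_s+e_s$, where:

1. $\|l_s\|_{L^2}\le Ca$, and the variables $l_s$ of different groups are orthogonal in $L^2$;
2. $\|\sum_{s\in J}e_s\|_{L^2}\le Ca|J|^{1-\gamma}$ for every interval $J\subseteq\{0,\dots,T/w\}$.

The extrapolation $2\hat Y_{s-1}-\hat Y_{s-2}$ makes the error from old gradients average out as well. The error of a fast group is then nearly orthogonal to that of a slow group. This lets us use the bound on $\sum_j\alpha_j^2$, where the triangle inequality would require a bound on $\sum_j\alpha_j$.

**Lemma 3.** Algorithm 1 satisfies $\frac1T\sum_{t<T}\mathbb E\|v_t-\nabla f(x_t)\|\le C\epsilon$.

On the network, agent 1 computes the medians and the steps. Gossip carries the sums in (4) to agent 1 and the iterates back.

**Lemma 4.** Algorithm 1 uses $O(n+B_{\rm one}+(\sqrt n+B_{\rm trk})T)$ samples. If all entries of $A^K$ are positive, it can be executed exactly in $O(KT)$ communication rounds.

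These lemmas give the upper bound.

**Theorem 1.** Suppose Assumptions 1–3 hold and $\epsilon^2\le L\Delta$. Run Algorithm 1 with $\epsilon/C$ in place of $\epsilon$, for a sufficiently large $C$. Then all agents obtain the same $\hat x$, and $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. The sample and communication complexities are, respectively,

$$
O\Big(n+B_{\rm one}+(\sqrt n+B_{\rm trk})\frac{L\Delta}{\epsilon^2}\Big)
\qquad\text{and}\qquad
O\Big(\frac{1+\ln(n\kappa)}{1-\beta}\cdot\frac{L\Delta}{\epsilon^2}\Big).
$$

## 5 The Optimality and Discussion

In this section an algorithm may choose each agent and each query point as any randomized function of all earlier replies. Communication is free. We call the algorithm *correct* if it achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ on all instances satisfying Assumptions 2 and 3, in every dimension.

Giving each time scale its own hard function would divide the gap $\Delta$ among the scales. We instead use a single chain, coupled to a *clock* coordinate. Each group of agents holds a hidden *key* direction that changes as the clock advances. A link of the chain opens only when a constant weighted fraction of the current keys is known. Thus all scales use the same gap.

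**Proposition 1.** There is an absolute constant $C_0\ge32$ with the following property. Let $T=\lfloor L\Delta/(C_0\epsilon)^2\rfloor\ge1$. Take disjoint nonempty sets of agents $V_g$, with numbers $w_g\in[1,T]$ and $\rho_g\in(0,1]$. Put $\alpha_g=|V_g|w_g/n$, and suppose that:

1. $1\le\sum_g\alpha_g^2\le16$;
2. for each $g$, either $\rho_g=1$, or $\rho_g^{-1}\le(\sigma_i/(C_0w_g\epsilon))^{q_i}$ for all $i\in V_g$.

Then every correct algorithm uses, on some instance, an expected number of samples of at least

$$
\frac{T}{1024\max_g\rho_g\alpha_g^2w_g}.
$$

Choosing these parameters to balance the terms of (2) yields the matching bound.

**Theorem 2.** For every $n$, every noise profile and every $\epsilon\le\sqrt{L\Delta}/C_0$, each correct algorithm has worst-case expected sample complexity

$$
\Omega\Big(n+B_{\rm one}+(\sqrt n+B_{\rm trk})\frac{L\Delta}{\epsilon^2}\Big).
$$

Theorems 1 and 2 prove (1). The noiseless case of Theorem 2 is the bound of [4]. The communication bound in Theorem 1 agrees, up to logarithms, with the upper bound of [1] and the noiseless lower bound of [12].

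We now evaluate (2) in the cases mentioned in the introduction.

**Corollary 1.** (a) If all $p_i=p$ and $\sigma_1\ge\dots\ge\sigma_n$, then $B_{\rm one}=(\bar\sigma/\epsilon)^q$ and $B_{\rm trk}=(\sigma_\star/\epsilon)^q$, where

$$
\sigma_\star=\Big(\sum_{k\in\mathcal K}\big[(k/n)^{1+1/q}\sigma_k\big]^{\frac{2q}{q+3}}\Big)^{\frac{q+3}{2q}}=O(\bar\sigma).
$$

In particular, if $m$ agents have level $\sigma$ and the rest are noiseless, then $\sigma_\star^q=\Theta((m/n)^{q+1}\sigma^q)$.

(b) If $m\le n/2$ agents have parameters $(p,\sigma)$ and the rest have $(2,\sigma')$, then

$$
B_{\rm trk}=\Theta\big((m/n)^{q+1}(\sigma/\epsilon)^q+(\sigma'/\epsilon)^2\big).
$$

No power mean can replace $\sigma_\star$. The case $m=1$ would force its order to be $q/(q+1)$. For $\sigma_k=k^{-1-1/q}$, the $q$-th power of that mean has order $n^{-q-1}(\log n)^{q+1}$, whereas $\sigma_\star^q$ has order $n^{-q-1}(\log n)^{(q+3)/2}$.

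## 6 Results for Undirected Networks

Lemma 4 needs only positivity of $A^K$, which can hold well before the gossip has mixed. For symmetric matrices this gives the accelerated rate without changing the algorithm.

**Theorem 3.** If $A$ is also symmetric, Theorem 1 holds with communication complexity $O\big((1+\ln n)(1-\beta)^{-1/2}L\Delta\epsilon^{-2}\big)$.

Theorem 2 does not depend on the network, so the sample complexity remains optimal. The communication is within a logarithm of the lower bound in [13].

## 7 Conclusion

We have determined the sample complexity of decentralized nonconvex optimization for arbitrary agent-dependent moment bounds. Its leading term is the cost of tracking a gradient, which can be far below the cost of estimating it anew at every step.

The result concerns the total number of samples, not the load of the busiest agent. The method uses the noise parameters, a coordinating agent and stored iterates, and we have not tested it numerically. It remains open whether (1) can be attained without knowing the noise profile.

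## A Supporting Lemmas

We use the standard Euclidean form of the von Bahr–Esseen inequality. For fixed $x$, centered $\zeta$ and $p\in(1,2]$,

$$
\mathbb E\|x+\zeta\|^p\le\|x\|^p+2\,\mathbb E\|\zeta\|^p. \tag{6}
$$

It follows by integrating the gradient of $\|x\|^p$, which is $(p-1)$-Hölder with constant $p2^{2-p}$.

**Lemma 5.** Let $Z_i$ be independent and centered, with $\sum_i\mathbb E\|Z_i\|^{r_i}\le\nu\le2$ for some $r_i\in[p,2]$. Then $\|\sum_iZ_i\|_{L^p}\le C\sqrt\nu$.

*Proof.* Split $Z_i$ according to whether $\|Z_i\|\le1$, and center both parts. The sum of the small parts has second moment at most $\nu$. By (6), the sum of the large parts has $p$-th moment at most $2\cdot2^p\nu$. Finally, $\nu^{1/p}\le C\sqrt\nu$. ∎

**Lemma 6.** Consider a finite adapted sequence of triples $(\zeta_u^1,\zeta_u^2,\zeta_u^3)$. Given the past, suppose the members of each triple are independent and centered, with $p$-th moments at most a deterministic $\nu_u$. For deterministic $c_u\ge0$, put $X^r=\sum_uc_u\zeta_u^r$ and $V=2\sum_uc_u^p\nu_u$. Then

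$$
\|\operatorname{med}(X^1,X^2,X^3)\|_{L^2}\le CV^{1/p}.
$$

*Proof.* By (6), for each $r$ the process

$$
\Big\|\sum_{u'\le u}c_{u'}\zeta^r_{u'}\Big\|^p+2\sum_{u'>u}c_{u'}^p\nu_{u'}
$$

is a nonnegative supermartingale starting at $V$. By conditional independence, the product of two of them is also a supermartingale. Hence $\mathbb E[\|X^r\|^p\|X^{r'}\|^p]\le V^2$ for $r\ne r'$.

Let $R$ be the second largest of the three norms. Then $\mathbb ER^{2p}\le3V^2$. The closest pair is at distance at most $2R$ and contains a point of norm at most $R$. So the median has norm at most $3R$, and the claim follows from $2p\ge2$. ∎

## B The Proofs of Results in Section 4

### B.1 The Proof of Lemma 1

Take $(w_k)$ feasible in (2), with value at most $B_{\rm trk}+1$. Let $k(i)$ be the largest $k\in\mathcal K$ with

$$
(\sigma_i/(w_k\epsilon))^{q_i}\le B_k(w_k\epsilon).
$$

It exists because $k=1$ qualifies. Fewer than $2k$ agents have $k(i)\le k$. Indeed, either $n<2k$, or all these agents strictly exceed the $2k$-th largest value at accuracy $w_{2k}\epsilon$.

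Let $j_k\ge0$ be the least integer with $2^{j_k}\ge w_k$, and put agent $i$ in $S_{j_{k(i)}}$. Clearly $\alpha_0\le1$. For a nonempty $S_j$ with $j\ge1$, take the largest $k$ with $j_k=j$. Then $|S_j|\le2k$ and $2^j\le2w_k$, so $\alpha_j\le4kw_k/n$. This gives $\sum_j\alpha_j^2\le17$.

Also, $2^{-j}b_j\le2^{-j}+\sum_{k:j_k=j}B_k(w_k\epsilon)/w_k$. Summing over $j$ gives the second bound. ∎

### B.2 The Proof of Lemma 2

Order the computations (4) of all groups by execution time. Within each, draw the pairs before the oracle noise. The sample average at index $u$ is the sum of three terms:

- its conditional mean, which is $\bar g_u$ at level $h$ and $\bar g_u-\bar g_{u-2^\ell}$ at level $\ell<h$;
- a centered error $\lambda_u$ from drawing the pairs, common to the three copies;
- a centered error $\zeta_u^r$ from the oracle.

Write $u\preceq s$ if $u\le s<u+2^{\ell(u)}$. For each $s$, there is at most one such $u$ per level. Unrolling (4) gives

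$$
Y_s^r=\bar g_s+l_s+\sum_{u\preceq s}\zeta_u^r,\qquad l_s:=\sum_{u\preceq s}\lambda_u .
$$

**The sampling error.** At level $\ell<h$, each exact gradient difference has norm at most $2^\ell a$. Hence

$$
\mathbb E\|\lambda_u\|^2\le4^\ell a^2/N_\ell\le2^{(\ell-h)/2}a^2 .
$$

At level $h$, only the times are random, so $\|\lambda_u\|\le a$. The $\lambda_u$ of all groups form one martingale difference sequence. This proves part 1.

**The oracle error on a block.** Given the past and the pairs, $\zeta_u^r/a$ is a sum of at most $2N_\ell$ independent centered terms. A term from agent $i$ has $p_i$-th moment at most

$$
\Big(\frac{\sigma_i}{aN_\ell}\Big)^{p_i}\le\frac1{N_\ell}\Big(\frac b{N_\ell}\Big)^{p_i-1}\le\frac{2^{-\ell(p-1)/2}}{N_\ell}.
$$

By Lemma 5, the conditional $L^p$ norm of $\zeta_u^r$ is at most $Ca2^{-\gamma\ell}$.

Fix a dyadic block $I$ of length $2^k$. The average over $I$ of the oracle error in $Y^r_s$ is $\sum_uc_u\zeta^r_u$, where $c_u=|\{s\in I:u\preceq s\}|/|I|$. At level $\ell$, these coefficients sum to at most one, and each is at most $\min\{1,2^{\ell-k}\}$. Since $0<p\gamma\le(p-1)/2$, the quantity $V$ in Lemma 6 satisfies

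$$
V\le Ca^p\sum_{\ell\ge0}2^{-p\gamma\ell}\min\{1,2^{(\ell-k)(p-1)}\}\le Ca^p2^{-p\gamma k}.
$$

The median commutes with translations. Therefore

$$
M(I)=\frac1{|I|}\sum_{s\in I}(\bar g_s+l_s)+\vartheta(I),\qquad\|\vartheta(I)\|_{L^2}\le Ca|I|^{-\gamma}.
$$

It follows that $\delta(I)=\vartheta(I)-\frac12(\vartheta(I')+\vartheta(I''))$, and so $\|\delta(I)\|_{L^2}\le Ca|I|^{-\gamma}$.

**Sums over intervals.** By (5), $e_s=\vartheta(\{s\})+\sum_k\delta(I_k^-(s))$. For a dyadic block $J$, telescoping over its dyadic sub-blocks gives

$$
\sum_{s\in J}\vartheta(\{s\})+\sum_{I\subseteq J,\ |I|\ge2}|I|\,\delta(I)=|J|\,\vartheta(J).
$$

The sum $\sum_{s\in J}e_s$ differs from the left side in two ways. At each length $2^k\le|J|$, the blocks are shifted by one position, which changes at most two terms. Each longer length contributes at most one term $|J|\delta(I)$. Thus

$$
\Big\|\sum_{s\in J}e_s\Big\|_{L^2}\le Ca\Big(|J|^{1-\gamma}+\sum_{2^k\le|J|}2^{k(1-\gamma)}+|J|\sum_{2^k>|J|}2^{-k\gamma}\Big)\le Ca|J|^{1-\gamma}.
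$$

Any interval is a disjoint union of dyadic blocks, with at most two of each length. Summing over them proves part 2. ∎

### B.3 The Proof of Lemma 3

**Frozen groups.** By (3) and the choice of $n_i$,

$$
\sum_in_i\Big(\frac{\sigma_i}{n\epsilon n_i}\Big)^{p_i}\le\sum_i\frac{\sigma_i}{n\epsilon}B_{\rm one}^{-1/q_i}\le1,
$$

where the sums run over the frozen agents with $\sigma_i>0$. By Lemma 5, the noise in $v^{\rm fr}$ has expected norm at most $C\epsilon$. During the whole run, the contribution of the frozen groups to $\nabla f$ changes by at most

$$
T\epsilon\sum_{2^j>T}\mu_j=\epsilon\sum_{2^j>T}\alpha_jT2^{-j}\le\sqrt{17}\,\epsilon .
$$

**Tracked groups.** For $t$ in window $s$, group $j$ contributes the error $\mu_j(2l_{s-1}-l_{s-2})+E_t^j+D_t^j$, where

$$
E_t^j=\mu_j(2e_{s-1}-e_{s-2}),\qquad D_t^j=\mu_j(2\bar g_{s-1}-\bar g_{s-2}-g_t).
$$

By part 1 of Lemma 2, the sum over $j$ of the first terms has second moment at most $C\epsilon^2\sum_j\alpha_j^2$.

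Fix tracked groups $j\le j'$ and a window $W\subseteq[0,T)$ of group $j'$. It is a union of $2^{j'-j}$ windows of group $j$. The vector $E_t^{j'}$ is constant on $W$, with $L^2$ norm at most $C\alpha_{j'}\epsilon$. Part 2 of Lemma 2 and the Cauchy–Schwarz inequality give

$$
\Big|\mathbb E\sum_{t\in W}\langle E_t^j,E_t^{j'}\rangle\Big|\le C|W|\,2^{-\gamma(j'-j)}\alpha_j\alpha_{j'}\epsilon^2. \tag{7}
$$

Next, $\|\bar g_s-\bar g_{s-1}\|\le a$ and $\|g_t-\bar g_{s-1}\|\le2a$, so $\|D_t^j\|\le3\alpha_j\epsilon$. The sum of $D_t^j$ over window $s$ equals

$$
-2^j\mu_j\big[(\bar g_s-\bar g_{s-1})-(\bar g_{s-1}-\bar g_{s-2})\big],
$$

which telescopes over consecutive windows. Hence the sum of $D_t^j$ over any initial segment of $W$ has norm at most $5\cdot2^j\alpha_j\epsilon$. On $W$, the sequence $D_t^{j'}$ has norm at most $3\alpha_{j'}\epsilon$ and total variation at most $\alpha_{j'}\epsilon$. Summation by parts gives

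$$
\Big|\sum_{t\in W}\langle D_t^j,D_t^{j'}\rangle\Big|\le20|W|\,2^{-(j'-j)}\alpha_j\alpha_{j'}\epsilon^2. \tag{8}
$$

The windows $W$ partition $[0,T)$. Summing (7) and (8) yields

$$
\frac1T\sum_{t<T}\mathbb E\Big[\Big\|\sum_jE_t^j\Big\|^2+\Big\|\sum_jD_t^j\Big\|^2\Big]\le C\epsilon^2\sum_{j,j'}2^{-\gamma|j-j'|}\alpha_j\alpha_{j'}\le C\epsilon^2\sum_j\alpha_j^2 .
$$

Lemma 1 and Jensen's inequality complete the proof. ∎

### B.4 The Proof of Lemma 4

**Samples.** By (3), the frozen agents use at most $n+B_{\rm one}$ samples.

A tracker has at most $T/(w2^\ell)$ indices at level $\ell<h$, and each uses $6N_\ell$ samples. Since $2^h\le2\sqrt m$,

$$
\sum_{\ell<h}2^{-\ell}N_\ell\le C(b+2^h)\le C(b+\sqrt m).
$$

Each index at level $h$ uses at most $3(m+2^{h/2}b)$ samples. For $s=0$, this is at most $3m+6bT/w$, because $2^h\le2T/w$. There are at most $T/(w2^h)$ further indices at level $h$. They occur only if $2^h\le T/w$, in which case $2^h\ge\sqrt m$.

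Group $j$ therefore uses $O(|S_j|+2^{-j}T(b_j+\sqrt n))$ samples. Summing with Lemma 1 gives the claim.

**Communication.** First run $K$ gossip rounds on the identity matrix, as in Pull-Diag [1, 12]. Agent $i$ then knows row $i$ of $A^K$. Two exact operations now take $K$ rounds each.

- *Broadcast.* Agent 1 starts from $z$ and the others from zero. Agent $i$ receives $[A^K]_{i1}z$ and divides by $[A^K]_{i1}$. Agent 1 uses this once to distribute its own row.
- *Sum.* Agent $i$ starts from $z_i/[A^K]_{1i}$. Agent 1 receives $\sum_iz_i$.

There are at most $\sum_{2^j\le T}(T2^{-j}+1)\le4T$ indices, and each needs three sums. The vector $v^{\rm fr}$ needs one sum, and each iterate needs one broadcast. The pairs and the output index come from the shared randomness. ∎

### B.5 The Proof of Theorem 1

We use the usual inequality $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$ for normalized steps [10]. With smoothness, it gives

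$$
f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|v_t-\nabla f(x_t)\|+L\eta^2/2 .
$$

Sum over $t$ and apply Lemma 3 to get $\mathbb E\|\nabla f(\hat x)\|\le\Delta/(\eta T)+C\epsilon\le(C+1)\epsilon$. Dividing $\epsilon$ by this constant changes $T$, $B_{\rm one}$ and $B_{\rm trk}$ by constant factors.

Finally, $|[A^K]_{ii'}-\pi_{i'}|\le\sqrt\kappa\,\beta^K$ and $\pi_{i'}\ge1/(n\kappa)$. So Lemma 4 applies with $K=O((1+\ln(n\kappa))/(1-\beta))$. ∎

## C The Proofs of Results in Section 5

### C.1 The Proof of Proposition 1

All constants in this proof are absolute. Put $\mu_g=|V_g|/n$ and $Z=\sum_g\alpha_g^2$. Note that $\alpha_g\le4$.

**Step 1: the functions.** Let $H(u)=\sqrt{1+u^2}$. Fix smooth functions on $\mathbb R$, with bounded first and second derivatives, as follows.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\Phi$ is nondecreasing and $1$-Lipschitz, with $|\Phi|\le3$ and $\Phi(u)=u$ on $[-2,2]$.
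- $\phi$ takes values in $[0,1]$, equals $1$ on $[-3,3]$, and vanishes outside $(-4,4)$.
- $\omega$ is nondecreasing and bounded above, vanishes on $[-\frac14,\frac14]$, and has $\omega'\ge1$ on $(-\infty,-\frac12]\cup[\frac12,1]$.
- $P$ is even and convex, vanishes on $[-1,1]$, and has $P'=1$ on $[2,\infty)$.

The variable $u\in\mathbb R^D$ consists of a clock $\tau$, links $z_1,\dots,z_T$, and keys $y_{g,s}$ for $1\le s\le\lceil T/w_g\rceil$. Write $\psi_j=\Psi(z_j)$, with $\psi_0=1$ and $\psi_{T+1}=0$. With $s_g(j)=\lceil j/w_g\rceil$, the gate of link $j$ is

$$
\Gamma_j=\Psi\Big(\frac2Z\sum_g\alpha_g^2\,\Psi(y_{g,s_g(j)})\Big).
$$

For a constant $\Lambda\ge4$ chosen in Step 3, define

$$
\begin{aligned}
Q={}&\Lambda H(\tau)+\Lambda\sum_{j=1}^T\psi_j\big(H(\tau-j)-H(\tau-j+1)-1\big)+\Lambda\sum_{g,s}P(y_{g,s})\\
&-\sum_{j=1}^T\omega(z_j)-\sum_{j=1}^T\big(\psi_{j+1}+\phi(\tau-j)\Gamma_j\psi_{j-1}\big)\big(3+\Phi(z_j)\big),\\
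R_g={}&-w_g^2\sum_s\phi(\tau/w_g-s)\,\Phi(y_{g,s}/w_g).
\end{aligned}
$$

Agents in $V_g$ hold $Q_i=Q+R_g$, and all other agents hold $Q_i=Q$. The average is $\bar Q=Q+\sum_g\mu_gR_g$.

**Step 2: smoothness and gap.** The Hessian of the first sum in $Q$ has bounded diagonal entries, because $H$ is $1$-Lipschitz and $\sum_jH''(\tau-j)\le C$. Its other nonzero entries lie in the row and column of $\tau$. Their absolute values have a bounded sum, because $\sum_j|H'(\tau-j)-H'(\tau-j+1)|\le2$.

The terms with $P$, $\omega$ and $\psi_{j+1}$ have diagonal or tridiagonal Hessians with bounded entries. Each $\Gamma_j$ has bounded value, gradient and Hessian. At any point, at most eight of the factors $\phi(\tau-j)$ contribute, and likewise at most eight terms of each $R_g$. Consequently

$$
\|\nabla^2Q_i\|\le C,\qquad\|\nabla R_g\|\le Cw_g,\qquad G:=\max_i\sup_u\|\nabla Q_i(u)\|<\infty .
$$

Since $P(y)\ge(|y|-2)_+$, we have $\Lambda P(y)-\alpha_g|y|\ge-2\alpha_g$. The terms with $P$ and $R_g$ in $\bar Q$ therefore total at least $-16\sum_g\alpha_g\ge-16T$. The other terms total at least $-CT$, and $\bar Q(0)\le\Lambda$. Hence $\bar Q(0)-\inf\bar Q\le CT$.

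**Step 3: the last link is needed.** Let $\theta=1/(10(T+2\sqrt D))$. We claim that

$$
|z_T|<\tfrac12\quad\Longrightarrow\quad\|\nabla\bar Q(u)+\theta u\|\ge\tfrac12. \tag{9}
$$

Suppose that $|z_T|<\frac12$ and the norm is below $\frac12$.

*The links.* Every contribution to $\partial_{z_j}\bar Q$ is nonpositive, so

$$
\partial_{z_j}\bar Q\le-\omega'(z_j)-\big(\psi_{j+1}+\phi(\tau-j)\Gamma_j\psi_{j-1}\big)\Phi'(z_j). \tag{10}
$$

If $z_j\le1$, then $\theta z_j\le\frac1{10}$. The first term of (10) thus forces $|z_j|<\frac12$ or $z_j>1$. In the first case $\Phi'(z_j)=1$, so $\psi_{j+1}$ cannot equal $1$. There is therefore a $J\in\{0,\dots,T-1\}$ with $\psi_j=1$ for $j\le J$ and $|z_j|<\frac12$ for $j>J$.

*The clock.* The first two terms of $Q$ now contribute exactly $\Lambda H'(\tau-J)$ to $\partial_\tau\bar Q$. There is a constant $C'\ge1$, independent of $\Lambda$, with two properties:

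- we have $|\partial_{y_{g,s}}\bar Q-\Lambda P'(y_{g,s})|\le C'$;
- if all keys lie in $[-2,2]$, then $|\partial_\tau\bar Q-\Lambda H'(\tau-J)|\le C'$.

The second property uses $w_g|\Phi(y/w_g)|\le|y|$ and $\sum_g\mu_g\le1$. Choose $\Lambda=2(C'+1)$. The first property forces all keys into $[-2,2]$. The second then forces $|\tau-J|\le1$, since $|H'|\ge1/\sqrt2$ outside $[-1,1]$. In both deductions, the term $\theta u$ either has the same sign as the main term or is at most $\frac1{10}$ in size.

*The keys.* Put $j=J+1$. Then $\phi(\tau-j)=1$ and $\phi(\tau/w_g-s_g(j))=1$ for every $g$. If $y_{g,s_g(j)}\le1$, all contributions to its partial derivative are nonpositive, and that of $\mu_gR_g$ equals $-\alpha_g$. Hence

$$
\sum_{g:\ y_{g,s_g(j)}\le1}\alpha_g^2\le\big(\tfrac12+2\theta\sqrt D\big)^2<\frac Z2 .
$$

Thus $\Gamma_j=1$. Now (10) gives $\partial_{z_j}\bar Q\le-1$, a contradiction. This proves (9).

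**Step 4: the instance.** Let $U\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns, and let $\chi(x)=x/\sqrt{1+\|x\|^2/r^2}$. For $i\in V_g$, set

$$
F_i(x;\xi)=\Big(Q+\frac\xi{\rho_g}R_g\Big)\big(U^\top\chi(x)\big)+\frac\theta2\|x\|^2,\qquad\xi\sim\operatorname{Bernoulli}(\rho_g).
$$

Omit $R_g$ for the other agents. Let $f_i=\mathbb EF_i$ and $x_0=0$.

The map $\chi$ has norm at most $r$. Its Jacobian has norm at most one and is $O(1/r)$-Lipschitz. As $r\to\infty$, it tends to the identity in $C^1$ on bounded sets, uniformly in $d$. For large $r$, chosen independently of $d$, there is thus a constant $C_1\ge1$ such that:

- (i) each $f_i$ is $C_1$-smooth, and $f(0)-\inf f\le C_1T$;
- (ii) the noise of $i\in V_g$ has norm at most $C_1w_g|\xi/\rho_g-1|$;
- (iii) $\|\nabla f(x)\|\ge\frac14$ whenever $u=U^\top\chi(x)$ has $|z_T|<\frac14$.

For (iii), the quadratic term suffices if $\|x\|\ge(G+1)/\theta$. Otherwise $U^\top\nabla f(x)$ is within $\frac14$ of $\nabla\bar Q(u)+\theta u$, and (9) applies.

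**Step 5: what a query reveals.** Let $\mathcal R$ be a set of coordinates containing $\tau$. Where all other coordinates are below $\frac14$ in absolute value, the queried function has the form

$$
Q+\frac\xi{\rho_g}R_g=a_0(u_{\mathcal R})-\sum_{c\notin\mathcal R}a_c(u_{\mathcal R})\,u_c . \tag{11}
$$

The coefficient of $z_j$ is $\psi_{j+1}+\phi(\tau-j)\Gamma_j\psi_{j-1}$, evaluated with the coordinates outside $\mathcal R$ set to zero. The coefficient of $y_{g,s}$ is $\xi\rho_g^{-1}w_g\phi(\tau/w_g-s)$. Keys of sets that do not contain the queried agent have coefficient zero.

Each $a_c$ is smooth and nonnegative, so $a_c=0$ implies $\nabla a_c=0$. The gradient of (11) is therefore supported on, and determined by, the coordinates in $\mathcal R$ and those with $a_c>0$.

Define a simulated run with at most $N$ queries, starting from $\mathcal R=\{\tau\}$. Answer each query using the right side of (11), and then add to $\mathcal R$ all $c$ with $a_c>0$. Call these coordinates *revealed*. The replies involve only the revealed columns of $U$. The decision to reveal a column involves only columns revealed earlier.

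Given the history and the revealed columns, each remaining column is thus uniform on the unit sphere of a subspace of dimension at least $d-D$. Its inner product with $\chi(x)$ reaches $\frac14$ in absolute value with probability at most $16r^2/(d-D)$. Take $d$ large and apply a union bound. With probability at least $\frac78$, all unrevealed coordinates of the queries and of the output are below $\frac14$ in absolute value. On this event the simulated and true runs coincide.

**Step 6: counting queries.** In the simulation, suppose the revealed links are $z_1,\dots,z_{j-1}$. The coefficients in (11) show that $z_j$ is the only link that can be revealed next, and only if $\Gamma_j>0$. This requires

$$
\sum_{g:\ y_{g,s_g(j)}\text{ revealed}}\alpha_g^2>\frac Z4\ge\frac14 .
$$

Give each key $y_{g,s}$ the weight $\alpha_g^2w_g$. It serves at most $2w_g$ links. Revealing $z_T$ therefore requires revealed keys of total weight at least $T/8$.

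A query to $V_g$ reveals keys only if $\xi=1$, and then at most eight. Its expected gain in weight is at most $8\Xi$, where $\Xi=\max_g\rho_g\alpha_g^2w_g$. For $N=\lfloor T/(256\Xi)\rfloor$, Markov's inequality shows that $z_T$ is revealed with probability at most $\frac14$.

Suppose an algorithm uses at most $T/(1024\Xi)$ queries in expectation on every instance. It exceeds $N$ queries with probability at most $\frac14$. By (iii), with probability at least $1-\frac18-\frac14-\frac14=\frac38$, its output has $\|\nabla f(\hat x)\|\ge\frac14$. Hence $\mathbb E\|\nabla f(\hat x)\|>\frac1{16}$ for some fixed $U$.

**Step 7: scaling.** Replace $F_i(x;\xi)$ by

$$
\frac{256C_1\epsilon^2}L\,F_i\Big(\frac{Lx}{16C_1\epsilon};\xi\Big),
$$

and set $C_0=32C_1$. Gradients are multiplied by $16\epsilon$, each $f_i$ becomes $L$-smooth, and the gap is at most $256C_1^2\epsilon^2T/L\le\Delta$.

The noise vanishes if $\rho_g=1$. Otherwise, $\mathbb E|\xi/\rho_g-1|^{p_i}\le2\rho_g^{1-p_i}$, so its $L^{p_i}$ norm is at most $C_0w_g\epsilon\rho_g^{-1/q_i}\le\sigma_i$. The scaled instance satisfies Assumptions 2 and 3, and the algorithm of Step 6 is not correct. ∎

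### C.2 The Proof of Theorem 2

It suffices to bound the complexity below by each term separately. Let $T$ be as in Proposition 1.

**The terms $n$ and $B_{\rm one}$.** On $\mathbb R$, take $f_i(x)=\frac L2x^2-\varsigma c_ix$, where $\varsigma$ is a uniform sign and the $c_i$ have mean $8\epsilon$. The gap at zero is $32\epsilon^2/L\le\Delta$. If all replies equal $Lx$, the output is independent of $\varsigma$. If this event has probability at least $\frac14$, then $\mathbb E|f'(\hat x)|\ge2\epsilon$.

First, use exact oracles, with $c_i=8n\epsilon$ for one uniformly random agent and $c_i=0$ for the others. The first $\lfloor n/2\rfloor$ queries find this agent with probability at most $\frac12$. An expected budget of $n/8$ allows more queries with probability at most $\frac14$. This proves $\Omega(n)$.

Next, we may assume that $\rho:=16^q/B_{\rm one}\le1$. By (3), we can choose $0\le c_i\le\frac12\sigma_i\rho^{1/q_i}$ with mean $8\epsilon$. The oracle $Lx-\varsigma c_i\xi/\rho$, with $\xi\sim\operatorname{Bernoulli}(\rho)$, satisfies Assumption 3. With expected budget $1/(2\rho)$, all $\xi$ vanish with probability at least $\frac12$. This proves $\Omega(B_{\rm one})$.

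**The term $\sqrt nT$.** If $T<\sqrt n$, the bound $\Omega(n)$ suffices. Otherwise apply Proposition 1 with $n$ singletons, $w_g=\sqrt n$ and $\rho_g=1$.

**The term $B_{\rm trk}T$.** Assume some $\sigma_i>0$, and keep only the ranks $k\in\mathcal K$ with $B_k>0$. For $\lambda>0$, there is a unique $\hat w_k>0$ with

$$
B_k(\hat w_k\epsilon)=\lambda\nu_k^2\hat w_k,\qquad\nu_k:=k\hat w_k/n . \tag{12}
$$

It decreases continuously from $\infty$ to $0$ as $\lambda$ grows. Choose $\lambda$ so that $\sum_k\nu_k^2=1$. The objective of (2) then equals $\lambda$. Letting $w_k\to0$ at the discarded ranks shows that $B_{\rm trk}\le\lambda$.

In increasing order of $k$, choose disjoint sets $V_k$ of size $\lceil k/2\rceil$ whose members satisfy

$$
(\sigma_i/(\hat w_k\epsilon))^{q_i}\ge B_k(\hat w_k\epsilon). \tag{13}
$$

This is possible because at least $k$ agents qualify and at most $\lfloor k/2\rfloor$ have been used.

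The ranks with $\hat w_k<\frac14$ contribute at most $\frac1{12}$ to $\sum_k\nu_k^2$. So one of two cases holds.

*Case 1: the ranks with $\frac14\le\hat w_k\le\frac T4$ contribute at least $\frac14$.* Apply Proposition 1 to these ranks, with

$$
w_k=4\hat w_k,\qquad\rho_k^{-1}=\max\{1,(4C_0)^{-q}B_k(\hat w_k\epsilon)\}.
$$

Its first condition holds because $2\nu_k\le\alpha_k\le4\nu_k$. Its second follows from (13). By (12), $\rho_k\alpha_k^2w_k\le64(4C_0)^q/\lambda$. The complexity is therefore $\Omega(\lambda T)$.

*Case 2: the ranks with $\hat w_k>\frac T4$ contribute at least $\frac12$.* Put $B=\lambda T/4$. For these ranks, (12) gives $B_k(\hat w_k\epsilon)/B\ge\nu_k^2$. Since $q_i\ge2$ and $\nu_k\le1$, inequality (13) gives $\sigma_iB^{-1/q_i}\ge\hat w_k\epsilon\nu_k$ for $i\in V_k$. Hence

$$
\frac1n\sum_i\sigma_iB^{-1/q_i}\ge\frac\epsilon2\sum_{k:\ \hat w_k>T/4}\nu_k^2\ge\frac\epsilon4 .
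$$

By (3), $B\le4^qB_{\rm one}$. So $\Omega(B_{\rm one})$ already implies $\Omega(\lambda T)$. ∎

### C.3 The Proof of Corollary 1

(a) The value of $B_{\rm one}$ follows from (3). Put $\nu_k=kw_k/n$ and $c_k=(k/n)^{q+1}(\sigma_k/\epsilon)^q$. Then (2) minimizes $\sum_kc_k\nu_k^{-q-1}$ subject to $\sum_k\nu_k^2\le1$. By Hölder's inequality, the infimum is $(\sum_kc_k^{2/(q+3)})^{(q+3)/2}$, approached at $\nu_k\propto c_k^{1/(q+3)}$. This equals $(\sigma_\star/\epsilon)^q$.

Since $(k/n)\sigma_k\le\bar\sigma$, a geometric sum gives $\sigma_\star=O(\bar\sigma)$. With $m$ equal nonzero levels, the sum is geometric and is dominated by the largest $k\le m$ in $\mathcal K$.

(b) The quantity $B_{\rm trk}$ is nondecreasing in each $\sigma_i$, and the tail index of a noiseless agent is irrelevant. Making either class noiseless and using (a) gives the lower bound.

For the upper bound, note that $B_k(a)\le\mathbf 1\{k\le m\}(\sigma/a)^q+(\sigma'/a)^2$. Each summand belongs to a profile covered by (a). Take nearly optimal $w$ and $w'$ for these two profiles. Then $\max\{w_k,w_k'\}/\sqrt2$ is feasible, and its value is at most a constant times the sum of theirs. ∎

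## D The Proof of Results in Section 6

If $\beta=0$, take $K=1$. Otherwise let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$. Since $A$ is symmetric,

$$
\Big\|\frac{\mathcal T_K(A/\beta)}{\mathcal T_K(1/\beta)}-\frac{\mathbf 1\mathbf 1^\top}n\Big\|\le\frac1{\mathcal T_K(1/\beta)}\le2\big(1+\sqrt{1-\beta}\big)^{-K}.
$$

The right side is below $1/n$ for some $K=O((1+\ln n)/\sqrt{1-\beta})$. A polynomial of degree $K$ in $A$ then has no zero entry, so any two agents are joined by a path of length at most $K$. As the diagonal of $A$ is positive, all entries of $A^K$ are positive. Lemma 4 and the proof of Theorem 1 give Theorem 3. ∎
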